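\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{algorithm}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries A complexity dichotomy for low-rank fractional programming with nonlinear coupling constraints}
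\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing a critical point of the sum of two terms: a closed convex function with compact domain, in any number of variables, and a fixed $C^2$ function $\varphi$ of a fixed number of affine forms. Suppose that the Hessian of $\varphi$ has at most $k$ negative eigenvalues, and that its $k$-th and $(k+1)$-th smallest eigenvalues never vanish together. We give a deterministic algorithm that finds an $\eps$-critical point by solving $O(\eps^{-(k-1)/2}\log^{2k+2}(1/\eps))$ convex problems. The concave directions may change from point to point, no Kurdyka--{\L}ojasiewicz or error bound condition is used, and the constant does not depend on the convex term. For $k=1$, a rational $\varphi$ and a convex quadratic term on a polytope, the running time is polynomial. Conversely, we deduce from known lower bounds that two negative eigenvalues at a single point make the latter problem CLS-hard. These two cases are exhaustive for fractional programs whose denominator and coupling term are fixed and rational, provided that the coupling satisfies the usual range condition and the denominator has no stationary point. An explicit curvature condition along the level sets of the denominator decides which case occurs.
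\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C32, 90C26, 90C60, 65K05.

\section{Introduction}\label{sec:intro}

We consider the fractional program
\begin{equation}\label{eq:FP}
\min\Bigl\{p(x)+f(u)+\frac{h(x)}{g(\cA x)}:\ F(\cA x)=Mu,\ x\in\cS\Bigr\}.
\end{equation}
Here $\cS\subseteq\R^n$ is compact and convex, $p$ and $h$ are convex and possibly nonsmooth, and $\cA:\R^n\to\R^d$ is affine. The maps $f$, $F$ and $g>0$ are $C^2$ and need not be convex. The matrix $M$ has full column rank, and $F$ takes its values in $\Image(M)$. This is the model of Liu, Chen, Dao, Shao and Jian \cite{LCDSJ}, for a smooth denominator and a convex set $\cS$, written so that the convex data are separated from the rest. We call it low-rank because we fix $d,f,F,M,g$, while $n,p,h,\cS,\cA$ form the input.

Eliminating $u$ and adding an epigraph variable for $h$ turns \eqref{eq:FP} into an instance of
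\begin{equation}\label{eq:P}
\min_x\ \Phi(x):=p(x)+\varphi(\cA x),
\end{equation}
where $p$ is convex and extended-real-valued and $\varphi$ is a fixed smooth function. Most of the paper concerns \eqref{eq:P}. The relevant parameter turns out to be the \emph{index} of $\varphi$, that is, the number of negative eigenvalues of its Hessian.

\begin{example}[A rotating concave direction]\label{ex:rot}
Let $\varphi(y)=y_1/(y_1^2+y_2^2)$ on $\{y_1>0\}$, a ratio of convex functions. At the point with polar coordinates $(r,\vartheta)$, its second derivative in the direction of angle $\beta$ is $2r^{-3}\cos(2\beta-3\vartheta)$. The index is one everywhere, but every direction is strictly concave at some points and strictly convex at others. Fixing one linear form therefore does not make the problem convex. The perspective function $y_1y_3^2/(y_1^2+y_2^2)$, $y_3>0$, also has index one, and its Hessian is everywhere singular.
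\end{example}

\begin{example}[Sums of ratios]
The function $\varphi(y)=\sum_{i=1}^k y_i/y_{k+i}$ has index $k$ wherever the denominators are positive. It models a convex function plus $k$ linear ratios.
\end{example}

\subsection{Related work}

Dinkelbach's method \cite{Din} treats a single ratio. Proximal methods for nonsmooth ratios and their sums were developed by Bo\c{t}, Dao and Li \cite{BDL1,BDL2}. Liu et al.\ \cite{LCDSJ} allowed an additive term with nonlinear coupling. They proved that bounded runs of a linearized alternating direction method of multipliers (ADMM) converge to lifted critical points under a Kurdyka--{\L}ojasiewicz (KL) or error bound condition, with asymptotic rates determined by its exponent. Global bounds for related ADMM schemes are of order $\eps^{-2}$ \cite{EN,LYCM}.

Low-rank structure is classical in global optimization \cite{KTT,DL}. Quadratic programming is NP-hard with one negative eigenvalue \cite{PV}, and it has an approximation scheme for any fixed number of them \cite{Vav92}. Fearnley, Goldberg, Hollender and Savani \cite{FGHS2} proved that finding a Karush--Kuhn--Tucker (KKT) point of a quadratic program is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}. The recent paper \cite{Land} observes that their instances have at most two negative eigenvalues. It also finds local minimizers of quadratic programs with one concave direction by a search over a single linear form. In all these quadratic results the concave directions lie in one fixed subspace. Nonquadratic functions were graded by the signs of their Hessian eigenvalues in \cite{DSJ}, for the analysis of preconditioned gradient methods.

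For a smooth function on $[0,1]^d$, a critical point can be trapped in shrinking boxes. This idea goes back to Vavasis \cite{Vav93} and was improved by Bubeck and Mikulincer \cite{BM} and by Hollender and Zampetakis \cite{HZ}. The method of \cite{HZ} uses $O(\eps^{-(d-1)/2})$ evaluations for $d\ge2$, which is optimal for $d=2$. The exponent there is set by the dimension.

\subsection{Motivation}

The linear and superlinear rates in \cite{LCDSJ} begin after an unspecified number of steps, and their constants depend on the instance. They leave open the question of which denominators and couplings allow a lifted critical point to be computed in time polynomial in $\log(1/\eps)$.

The quadratic case suggests that the answer depends on the index. Two obstacles appear beyond that case. The concave direction rotates, so there is no linear form on which to bisect. The remaining directions may be flat, so a descent path can travel far along them and return many times to the region covered by one local convex model.

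\subsection{Contributions}

\begin{enumerate}
\item We show that the exponent is governed by the index rather than the dimension. Suppose that $\varphi$ has index at most $k$, and that its $k$-th and $(k+1)$-th Hessian eigenvalues never vanish together. Then an $\eps$-critical point of \eqref{eq:P} is obtained from $O(\eps^{-(k-1)/2}\log^{2k+2}(1/\eps))$ convex problems, uniformly over all closed convex $p$ with compact domain (Theorem~\ref{thm:main}). For $k=1$ this number is $O(\log^4(1/\eps))$. The running time is then polynomial if $\varphi$ is rational and $p$ is quadratic on a polytope. The constants depend on $\varphi$ and on the compact set in which $\cA x$ ranges, and they may be exponential in $d$.

\item We obtain a dichotomy for \eqref{eq:FP} when $f,F,g$ are rational and $\nabla g$ does not vanish (Theorem~\ref{thm:dich}). If the curvature condition \eqref{eq:C} holds, approximate lifted critical points are computable in polynomial time for convex quadratic $p$ and polyhedral $h$ and $\cS$. If it fails at one point, the task is CLS-hard.
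\end{enumerate}

The algorithm is the main new result. The lower bounds are short reductions from \cite{FGHS2,Land,Vav93}. Our convex models maximize out the concave directions, as in the classical saddle point reduction \cite{Ama}. The use of two parallel cuts with an Ekeland-type update of the best point is taken from \cite{HZ}. The new step is to cut in the space of \emph{gradients} of $\varphi$, where flat directions collapse and incompatible local models can be compared. The cuts can be placed there so that their cost is that of a $(k-1)$-dimensional set.

\subsection{Organization}

Section~\ref{sec:prelim} defines approximate criticality and quotes two lower bounds. Section~\ref{sec:alg} gives the algorithm and the complexity results for \eqref{eq:P}. Section~\ref{sec:frac} proves the dichotomy for \eqref{eq:FP}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

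We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B(y,\rho)$ for a closed ball, $\delta_X$ for an indicator function and $N_X$ for a normal cone. A box is a product of compact intervals. A rational function is always understood to have rational coefficients and a denominator that does not vanish on its domain.

Throughout, $O\subseteq\R^d$ is open, $\varphi\in C^2(O)$, and $\Omega\subset O$ is compact and convex. The eigenvalues of $\nabla^2\varphi(y)$ are $\lambda_1(y)\le\dots\le\lambda_d(y)$, and $\lambda_{d+1}:=+\infty$. We put $L:=\max_\Omega\|\nabla^2\varphi\|$.

An \emph{instance} of \eqref{eq:P} consists of a proper lower semicontinuous convex function $p$ with compact domain $X$, and an affine map $\cA$ with $\cA X\subseteq\Omega$. The linear part of $\cA$ is denoted by $A$. The instance is \emph{explicit} if $p$ is a convex quadratic plus the indicator of a polytope given by inequalities, and all data are rational. Polynomial time means polynomial in the bit length of these data and in $\log(1/\eps)$.

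\begin{definition}\label{def:crit}
For $b\in X$, let
\[
\Gamma_b(x):=p(b)-p(x)-\langle\nabla\varphi(\cA b),A(x-b)\rangle,\qquad
\res(b)^2:=\max_{x\in X}\bigl\{\Gamma_b(x)-\|A(x-b)\|^2\bigr\}.
\]
We call $b$ an \emph{$\eps$-critical point} of \eqref{eq:P} if $\res(b)\le\eps$.
\end{definition}

Thus $\res(b)^2$ is the decrease predicted by one proximal gradient step. It controls the other usual measures of criticality.

\begin{lemma}\label{lem:res}
Let $b$ be $\eps$-critical, where $0<\eps\le1$.
\begin{enumerate}[(i)]
\item For all $x\in X$, one has $\Gamma_b(x)\le(1+\diam(\Omega)^2)\eps$.
\item Any maximizer $b'$ in Definition~\ref{def:crit} satisfies $\dist(0,\partial\Phi(b'))\le(L+2)\|A\|\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\Gamma_b$ is concave and vanishes at $b$. Hence $\eps\Gamma_b(x)\le\Gamma_b(b+\eps(x-b))\le\eps^2\diam(\Omega)^2+\eps^2$.

(ii) Optimality gives $-A^\top(\nabla\varphi(\cA b)+2A(b'-b))\in\partial p(b')$. The subgradient inequality at $b$ yields $\Gamma_b(b')\ge2\|A(b'-b)\|^2$, so $\|A(b'-b)\|\le\eps$. Now add $A^\top\nabla\varphi(\cA b')$ to the inclusion.
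\end{proof}

An $\eps$-KKT point of a smooth function $q$ on a box $X$ is a point $x\in X$ with $\dist(0,\nabla q(x)+N_X(x))\le\eps$. We use the following two known results.

\begin{lemma}[\cite{FGHS2}; see \cite{Land} for the eigenvalue count]\label{lem:cls}
Given a rational quadratic $q$ and a tolerance $\eps>0$ in binary, it is CLS-hard to compute an $\eps$-KKT point of $q$ on $[0,1]^n$. This holds even if $\nabla^2q$ has at most two negative eigenvalues.
\end{lemma}

\begin{lemma}[\cite{Vav93}; see also \cite{HZ}]\label{lem:vav}
There is $c>0$ with the following property. Any deterministic algorithm that finds an $\eps$-KKT point of every function on $[0,1]^2$ with $1$-Lipschitz gradient needs, for small $\eps$, at least $c\,\eps^{-1/2}$ evaluations of the function and its gradient in the worst case.
\end{lemma}

\section{The trapping algorithm and its complexity}\label{sec:alg}

Fix an integer $k$ with $1\le k\le d$.

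\begin{assumption}\label{ass:k}
For every $y\in O$, one has $\lambda_{k+1}(y)\ge0$ and $(\lambda_k(y),\lambda_{k+1}(y))\ne(0,0)$.
\end{assumption}

This holds if the index is exactly $k$ on $O$, whatever the nullity. It also holds if $\lambda_{k+1}>0$ on $O$, in which case the index may vary.

\subsection{Convex models}

The next lemma is the only place where Assumption~\ref{ass:k} is used.

\begin{lemma}\label{lem:model}
Suppose that Assumption~\ref{ass:k} holds. There exist a Lipschitz map $\Theta:\Omega\to\R^{2d}$, constants $\kappa,C>0$, boxes $U_1,\dots,U_N$ covering $\Omega$, and for each $i$
\begin{itemize}
\item a matrix $P_i\in\R^{k\times2d}$ whose rows have $\ell_1$-norm at most one,
\item a box $I_i\subset\R^k$ containing $P_i\Theta(U_i\cap\Omega)$, and
\item functions $\psi_i(\cdot,s)$, $s\in I_i$, that are $C^2$ and convex near $U_i$,
\end{itemize}
such that the following holds for every instance. Put $\theta(x):=\Theta(\cA x)$ and $X_i:=\{x\in X:\cA x\in U_i\}$. If $s\in I_i$ and $\hat x\in X_i$ solves the convex problem
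\begin{equation}\label{eq:sub}
\min\{p(x)+\psi_i(\cA x,s):x\in X_i\}
\end{equation}
with an error of at most $\zeta$ in value, then
\begin{equation}\label{eq:key}
\Phi(\hat x)+3\kappa\|\theta(\hat x)-\theta(x)\|^2\le\Phi(x)+C\|s-P_i\theta(x)\|_\infty^2+2\zeta\qquad\text{for all }x\in X_i.
\end{equation}
\end{lemma}

\begin{proof}
We build two kinds of models around a point $y_0\in\Omega$, and then define $\Theta$. In Steps 1 and 2, $U$ is a small box with $y_0$ in its interior, $G$ is the objective of \eqref{eq:sub}, and $x^*$ is an exact minimizer. The matrix $E\in\R^{d\times k}$ is scaled so that the absolute values of its entries sum to at most one.

\emph{Step 1: $\lambda_k(y_0)<0$.} Choose $E$ and $\rho,\mu,L_0>0$ such that, on $\mathbb B(y_0,2\rho)\subset O$,
\[
E^\top\nabla^2\varphi\,E\preceq-\mu I,\qquad\|\nabla^2\varphi\|\le L_0 .
\]
Let $\sigma(y):=-E^\top\nabla\varphi(y)$. Take $\rho'\in(0,\rho/4)$ so small that $\sigma(\mathbb B(y_0,4\rho'))$ lies in a box $I_0$ of diameter less than $\mu\rho$, and take $U\subset\mathbb B(y_0,\rho')$. For $y\in\mathbb B(y_0,4\rho')$ and $s\in I_0$, define
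\[
\psi(y,s):=\max_{\|\tau\|\le\rho}\bigl\{\varphi(y+E\tau)+\langle s,\tau\rangle\bigr\}.
\]
The function being maximized is $\mu$-strongly concave, and its gradient at $\tau=0$ is $s-\sigma(y)$. Its maximizer $\tau=\tau(y,s)$ therefore satisfies
\begin{equation}\label{eq:sandwich}
\|\tau\|\le\frac{\|s-\sigma(y)\|}{\mu}<\rho,\qquad
\varphi(y)+\frac\mu2\|\tau\|^2\le\psi(y,s)\le\varphi(y)+\frac{\|s-\sigma(y)\|^2}{2\mu}.
\end{equation}
The maximizer is interior, so it is $C^1$ in $y$ by the implicit function theorem. With $z:=y+E\tau$ and $H:=\nabla^2\varphi(z)$, we get
\[
\nabla_y\psi=\nabla\varphi(z),\qquad\nabla_y^2\psi=H-HE(E^\top HE)^{-1}E^\top H .
\]
For $v\in\R^d$, let $v':=v-E(E^\top HE)^{-1}E^\top Hv$. Then $E^\top Hv'=0$ and $v^\top\nabla_y^2\psi\,v=v'^\top Hv'$. If this number were negative, $H$ would be negative definite on the $(k+1)$-dimensional space spanned by $v'$ and the columns of $E$, contrary to $\lambda_{k+1}(z)\ge0$. Hence
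\[
0\preceq\nabla_y^2\psi\preceq L_1I,\qquad L_1:=L_0+L_0^2/\mu .
\]

Let $y,y'\in U$. The convex function $\beta:=\psi(\cdot,s)-\langle\nabla_y\psi(y',s),\cdot\rangle$ is minimized at $y'$, and $y-\nabla\beta(y)/L_1$ lies in $\mathbb B(y_0,3\rho')$. The descent lemma gives $\beta(y')\le\beta(y)-\|\nabla\beta(y)\|^2/(2L_1)$. Apply this with $y=\cA x$ and $y'=\cA x^*$, and add the optimality condition for $x^*$. For every feasible $x$, we obtain
\begin{equation}\label{eq:growth}
\|\nabla\varphi(z)-\nabla\varphi(z^*)\|^2\le2L_1\bigl(G(x)-G(x^*)\bigr).
\end{equation}
Here $(z,\tau)$, $(z^*,\tau^*)$ and $(\hat z,\hat\tau)$ denote the pairs associated with $\cA x$, $\cA x^*$ and $\cA\hat x$.

Put $e:=\|s-\sigma(\cA x)\|$ and $\Delta:=\Phi(x)-\Phi(\hat x)+e^2/(2\mu)+\zeta$. From \eqref{eq:sandwich} and $G(\hat x)\le G(x^*)+\zeta$,
\[
G(x)-G(x^*)+\tfrac\mu2\|\hat\tau\|^2\le\Delta .
\]
Consider the four increments of $\nabla\varphi$ along the chain $\cA x,z,z^*,\hat z,\cA\hat x$. By \eqref{eq:sandwich} and \eqref{eq:growth}, their squared norms are at most $L_0^2e^2/\mu^2$, $2L_1\Delta$, $2L_1\zeta$ and $2L_0^2\Delta/\mu$. Since $L_0^2/\mu\le L_1$, their sum has squared norm at most $16L_1(\Delta+\zeta+e^2/\mu)$. That is,
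\begin{equation}\label{eq:one}
\Phi(\hat x)+\frac{\|\nabla\varphi(\cA\hat x)-\nabla\varphi(\cA x)\|^2}{16L_1}\le\Phi(x)+\frac{3e^2}{2\mu}+2\zeta .
\end{equation}

\emph{Step 2: $\lambda_{k+1}(y_0)>0$.} Using the first $k$ eigenvectors at $y_0$, choose $E$ and $\Lambda,\mu>0$ such that $\nabla^2\varphi+2\Lambda EE^\top\succeq\mu I$ near $U$. Let $\sigma(y):=E^\top y$, let $I_0$ be a box containing $\sigma(U)$, and put
\[
\psi(y,s):=\varphi(y)+\Lambda\|s-\sigma(y)\|^2 .
\]
Strong convexity gives $\frac\mu2\|A(x-x^*)\|^2\le G(x)-G(x^*)$, and the same bound holds for $\hat x$. Hence $\frac\mu4\|A(\hat x-x)\|^2\le G(x)-G(x^*)+\zeta$. Since $G(x^*)\ge\Phi(\hat x)-\zeta$,
\begin{equation}\label{eq:two}
\Phi(\hat x)+\frac\mu4\|A(\hat x-x)\|^2\le\Phi(x)+\Lambda\|s-\sigma(\cA x)\|^2+2\zeta .
\end{equation}

\emph{Step 3: the map $\Theta$.} The compact sets $Y_1:=\{y\in\Omega:\lambda_k(y)\ge0\}$ and $Y_2:=\{y\in\Omega:\lambda_{k+1}(y)=0\}$ are disjoint by Assumption~\ref{ass:k}. Choose a continuous piecewise linear function $\chi$ that equals $1$ near $Y_1$ and $0$ near $Y_2$, and set
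\[
\Theta(y):=\bigl(\nabla\varphi(y),\,\chi(y)y\bigr).
\]

If $y_0\in Y_1$, use Step 2 with $\chi=1$ on $U$, and let $P:=(0,E^\top)$. Then $\sigma=P\Theta$ on $U\cap\Omega$. Since $\Theta$ is Lipschitz, \eqref{eq:two} gives \eqref{eq:key}.

If $y_0\notin Y_1$, use Step 1 and let $P:=(-E^\top,0)$, so that again $\sigma=P\Theta$. For $y_0\in Y_2$, take $U$ inside $\{\chi=0\}$. For $y_0\notin Y_2$, the Hessian at $y_0$ is nonsingular, and we take $U$ so that $\nabla\varphi|_U$ has a Lipschitz inverse. In both cases, increments of $\Theta$ on $U\cap\Omega$ are bounded by a constant times the increments of $\nabla\varphi$. Hence \eqref{eq:one} gives \eqref{eq:key}.

Finitely many of the boxes $U$ cover $\Omega$. Take the smallest $\kappa$ and the largest $C$ among them.
\end{proof}

The boxes, the matrices, the constants and the coefficients of $\chi$ can all be chosen rational, and we do so.

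\subsection{The algorithm}

Discard the indices $i$ with $X_i=\emptyset$. A \emph{query} $(i,s)$ consists of solving \eqref{eq:sub} with accuracy $\zeta$, and the point $\hat x$ obtained is its \emph{answer}. Fix a cube $B_0\supseteq\Theta(\Omega)$ of side $R_0$ and an integer $K$ with $K^2\ge2C/\kappa$. Given a tolerance $\alpha\in(0,R_0]$, set
\begin{equation}\label{eq:par}
m:=2d\Bigl\lceil\frac{\log(R_0/\alpha)}{\log(5/4)}\Bigr\rceil+3,\qquad
\gamma:=\frac{\kappa\alpha}{10m^2},\qquad\zeta:=\frac{\gamma\alpha}{60}.
\end{equation}
For a box $B\subseteq B_0$ with longest side $R$, let $J_i(B)$ be the intersection of $I_i$ with the smallest box containing $P_iB$. It is empty or a box with sides at most $R$. It contains $P_i\theta(x)$ whenever $x\in X_i$ and $\theta(x)\in B$.

The following procedure selects a cutting hyperplane $\{\theta_j=\xi\}$. It refines the boxes $J_i(B)$ only where the answers fall near the cut, and it steers the cut away from places where many answers fall.

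\paragraph{Procedure $\mathrm{Cut}(B,j,T_0)$.}
The input $T_0$ is an interval of length $R/5$. Put $r_l:=R/(10Km^{l+1})$, and let $\bar l$ be the least $l\ge1$ with $Cr_l^2\le\gamma R/30$. For each nonempty $J_i(B)$, take the cube of side $R$ with the same lower corner and divide it into cubes of side $r_l$. Those whose lower corner lies in $J_i(B)$ are the \emph{cells of level $l$} of model $i$. All cells of level $0$ are \emph{active}. For $l=0,\dots,\bar l-1$, do the following.
\begin{enumerate}[(a)]
\item For every cell of level $l+1$ inside an active cell of level $l$ of the same model $i$, query $(i,s)$, where $s$ is its lower corner.
\item Place in $T_l$ a family of $m-1$ closed intervals of length $|T_l|/m$, separated by equal gaps of length $|T_l|/(m(m-2))$. A cell from (a) \emph{meets} one of these intervals if its answer $\hat x$ has $\theta_j(\hat x)$ within distance $Kr_{l+1}$ of it.
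\item Let $T_{l+1}$ be an interval of the family that is met by the fewest cells. These cells are the active cells of level $l+1$.
\end{enumerate}
Return the midpoint $\xi$ of $T_{\bar l}$ and all the answers.

\begin{algorithm}[htb]
\caption{Trapping in gradient space}\label{alg:trap}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} choose any $b_0\in X$, and set $\nu=0$.
\WHILE{the longest side of $B_\nu$, say in coordinate $j$, has length $R>\alpha$}
\STATE \textbf{Step 1: cuts.} Run $\mathrm{Cut}(B_\nu,j,\cdot)$ on the second and on the fourth fifth of this side, obtaining $\xi^-<\xi^+$.
\STATE \textbf{Step 2: point update.} Let $b_{\nu+1}$ have the least value of $\Phi$ among $b_\nu$ and the new answers $\hat x$ that satisfy $\theta(\hat x)\in B_\nu$ and $\Phi(\hat x)+\nu\gamma\|\theta(\hat x)-\theta(b_\nu)\|\le\Phi(b_\nu)$.
\STATE \textbf{Step 3: box update.} If $\theta_j(b_{\nu+1})$ lies in the lower half of the side, set $B_{\nu+1}=B_\nu\cap\{\theta_j\le\xi^+\}$. Otherwise, set $B_{\nu+1}=B_\nu\cap\{\theta_j\ge\xi^-\}$.
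\STATE Update $\nu\leftarrow\nu+1$.
\ENDWHILE
\STATE Query the lower corner of each nonempty $J_i(B_\nu)$, and perform Step 2 once more.
\ENSURE $b=b_{\nu+1}$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:trap} we always have $\theta(b_\nu)\in B_\nu$. Each round multiplies a longest side by at most $4/5$, and there are $2d$ sides. Hence there are at most $m$ rounds.

\subsection{Complexity analysis}

Assumption~\ref{ass:k} is in force throughout this subsection.

\begin{lemma}[Cost and coverage of a cut]\label{lem:cut}
One call of $\mathrm{Cut}(B,j,T_0)$ makes at most
\[
4N(10K)^km^{2k+1}(2R_0/\alpha)^{(k-1)/2}
\]
queries. Moreover, let $x\in X_i$ and $\theta(x)\in B$. Then there are a query $(i,s)$ of this call, with answer $\hat x$, and a number $r\ge\|s-P_i\theta(x)\|_\infty$ such that
\begin{equation}\label{eq:alt}
|\theta_j(\hat x)-\xi|>Kr\qquad\text{or}\qquad Cr^2\le\gamma R/30 .
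\end{equation}
\end{lemma}

\begin{proof}
For $1\le l<\bar l$ we have $Cr_l^2>\gamma R/30$. By \eqref{eq:par} and $K^2\ge2C/\kappa$, this gives $m^{2l}\le2R_0/\alpha$, a bound that is also true for $l=0$. In particular, $\bar l\le m$.

The gaps in (b) are longer than $|T_l|/m^2=2Kr_{l+1}$, so each cell meets at most one of the $m-1$ intervals. Let $a_l$ be the number of active cells of level $l$. Then $a_0\le N(10Km)^k$ and $a_{l+1}\le m^ka_l/(m-1)$. Since $(m/(m-1))^m\le4$, it follows that
\[
a_l\le4N(10Km)^km^{(k-1)l}\le4N(10Km)^k(2R_0/\alpha)^{(k-1)/2}\qquad(0\le l<\bar l).
\]
The number of queries is at most $\sum_{l<\bar l}m^ka_l$, which proves the first claim.

The point $P_i\theta(x)\in J_i(B)$ lies in a nested sequence of cells of levels $0,\dots,\bar l$. Suppose that one of them is not active, and take the first such cell, of level $l\ge1$. It was queried, and it does not meet $T_l\ni\xi$. The first alternative then holds with $r=r_l$. If all the cells are active, the last one gives the second alternative.
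\end{proof}

The next lemma says that $B_\nu$ is a trap. Up to a small linear term, $\Phi$ can fall below $\Phi(b_\nu)$ outside $B_\nu$ only quadratically in the distance to $B_\nu$.

\begin{lemma}[Trapping inequality]\label{lem:trap}
For every box $B_\nu$ generated by Algorithm~\ref{alg:trap} and every $x\in X$ with $\theta(x)\notin B_\nu$,
\begin{equation}\label{eq:inv}
\Phi(b_\nu)\le\Phi(x)+\kappa\dist(\theta(x),B_\nu)^2+\nu\gamma\|\theta(x)-\theta(b_\nu)\| .
\end{equation}
The output $b$ satisfies
\begin{equation}\label{eq:out}
\Phi(b)\le\Phi(x)+2\kappa\|\theta(x)-\theta(b)\|^2+(C+\kappa)\alpha^2\qquad\text{for all }x\in X .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:inv} is vacuous for $\nu=0$. Assume it for some $\nu$, and write $B:=B_\nu$, $b^+:=b_{\nu+1}$ and $\eta:=\nu\gamma$. Since $\nu\le m$, we have $\eta^2/(4\kappa)\le\gamma\alpha/40$. Step 2 ensures that
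\begin{equation}\label{eq:order}
\Phi(b^+)+\eta\|\theta(b^+)-\theta(b_\nu)\|\le\Phi(b_\nu).
\end{equation}

We first claim that
\begin{equation}\label{eq:cmp}
\Phi(b^+)\le\Phi(x')+\kappa\dist(\theta(x'),B)^2+\eta\|\theta(x')-\theta(b^+)\|
\end{equation}
whenever $\theta(x')\notin B$ or $x'$ is one of the new answers. If $\theta(x')\notin B$, this follows from \eqref{eq:inv}, \eqref{eq:order} and the triangle inequality. Suppose that a new answer $x'$ with $\theta(x')\in B$ violates \eqref{eq:cmp}. Then $\Phi(x')<\Phi(b^+)$, and \eqref{eq:order} shows that $x'$ was eligible in Step 2. This contradicts the choice of $b^+$.

Next, let $x\in X_i$ with $\theta(x)\in B$. Let $\hat x$ be a new answer to a query $(i,s)$ with $\|s-P_i\theta(x)\|_\infty\le r$, and put $\omega:=\|\theta(\hat x)-\theta(x)\|$. Then $\dist(\theta(\hat x),B)\le\omega$ and $\eta\omega\le\kappa\omega^2+\gamma\alpha/40$. Apply \eqref{eq:cmp} to $\hat x$, and then use \eqref{eq:key} with $2\zeta=\gamma\alpha/30$:
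\begin{align}
\Phi(b^+)&\le\Phi(\hat x)+2\kappa\omega^2+\frac{\gamma\alpha}{40}+\eta\|\theta(x)-\theta(b^+)\|\notag\\
&\le\Phi(x)+(Cr^2-\kappa\omega^2)+\frac{\gamma\alpha}{15}+\eta\|\theta(x)-\theta(b^+)\| .\label{eq:in}
\end{align}

Suppose that $R>\alpha$. We prove \eqref{eq:inv} for $\nu+1$. For $\theta(x)\notin B$, it follows from \eqref{eq:cmp}, because $B_{\nu+1}\subseteq B$. Let $\theta(x)\in B\setminus B_{\nu+1}$, and let $\xi$ be the cut used in Step 3. That step gives
\[
t:=|\theta_j(x)-\xi|=\dist(\theta(x),B_{\nu+1}),\qquad\|\theta(x)-\theta(b^+)\|\ge R/10 .
\]
Choose $i$ with $x\in X_i$, and take $\hat x$ and $r$ from Lemma~\ref{lem:cut}. In the first case of \eqref{eq:alt} we have $\omega+t>Kr$, so $\kappa(\omega^2+t^2)\ge\kappa K^2r^2/2\ge Cr^2$. Thus in both cases $Cr^2-\kappa\omega^2\le\kappa t^2+\gamma R/30$. Moreover,
\[
\frac{\gamma R}{30}+\frac{\gamma\alpha}{15}\le\frac{\gamma R}{10}\le\gamma\|\theta(x)-\theta(b^+)\| .
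\]
Substituting these bounds into \eqref{eq:in} completes the induction.

Finally, suppose that $R\le\alpha$, so that $b=b^+$. If $\theta(x)\in B$, the final queries give \eqref{eq:in} with $r=\alpha$. If $\theta(x)\notin B$, use \eqref{eq:cmp} and $\theta(b)\in B$. With $D:=\|\theta(x)-\theta(b)\|$, both cases yield
\[
\Phi(b)\le\Phi(x)+\kappa D^2+\eta D+C\alpha^2+\gamma\alpha/15 .
\]
Since $\eta D\le\kappa D^2+\gamma\alpha/40$ and $\gamma\le\kappa\alpha$, this proves \eqref{eq:out}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:k} holds, and let $0<\eps\le1/2$.
\begin{enumerate}[(i)]
\item There is $c>0$ such that, for every instance, Algorithm~\ref{alg:trap} with $\alpha=c\eps$ returns an $\eps$-critical point of \eqref{eq:P} after solving
\[
O\bigl(\eps^{-(k-1)/2}\log^{2k+2}(1/\eps)\bigr)
\]
convex problems \eqref{eq:sub}, each with accuracy of order $\eps^2/\log^2(1/\eps)$. All constants depend only on $\varphi$, $\Omega$ and $k$.
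\item If $k=1$ and $\varphi$ is a rational function, an $\eps$-critical point of an explicit instance can be computed in deterministic polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L_\Theta$ be a Lipschitz constant of $\Theta$, and let $L_2:=1+L/2+2\kappa L_\Theta^2$. By \eqref{eq:out} and the descent lemma for $\varphi$,
\[
\Gamma_b(x)\le L_2\|A(x-b)\|^2+(C+\kappa)\alpha^2\qquad\text{for all }x\in X .
\]
Apply this at $b+(x-b)/L_2$. By concavity, $\Gamma_b$ is at least $\Gamma_b(x)/L_2$ at that point. Therefore $\res(b)^2\le L_2(C+\kappa)\alpha^2$, which is at most $\eps^2$ for a suitable $c\le R_0$. The algorithm makes at most $2m$ calls of $\mathrm{Cut}$ and $N$ further queries, and $m=O(\log(1/\eps))$. The count follows from Lemma~\ref{lem:cut}.

(ii) Take $B_0$ and $\alpha$ rational. Each round adds $O(m\log m)$ bits to a common denominator of the corners of $B_\nu$. Hence all query points $s$ have polynomial bit length. The value and gradient of $\psi_i(\cdot,s)$ can be approximated in polynomial time. Indeed, either $\psi_i$ is rational, or $\tau(y,s)$ is the root of a univariate rational function with derivative at most $-\mu$, which is found by bisection.

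Linear programming decides whether $X_i$ is empty. If it is not, linear programming also provides its affine hull and a ball in its relative interior. The objective of \eqref{eq:sub} is convex, with a Lipschitz constant of polynomial bit length on $X_i$. The ellipsoid method \cite{GLS} therefore returns a rational answer in $X_i$ in polynomial time. The values $\Phi(\hat x)$ and $\theta(\hat x)$ are rational, and the test in Step 2 is decided exactly by squaring. There are $O(\log^4(1/\eps))$ queries by (i).
\end{proof}

\begin{remark}
The bound in (i) is of smaller order than $\eps^{-2}$ for $k\le4$. Lemma~\ref{lem:model} also has a global consequence. If we query a grid of mesh $\sqrt{\eps/(2C)}$ in every $I_i$, with $\zeta=\eps/4$, then by \eqref{eq:key} the best answer is within $\eps$ of $\min\Phi$. This takes $O(\eps^{-k/2})$ convex problems, in analogy with the scheme of \cite{Vav92} for quadratic programs.
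\end{remark}

\subsection{Lower bounds for index two}

\begin{theorem}\label{thm:lower}
Suppose that $\lambda_2(y_0)<0$ at an interior point $y_0$ of $\Omega$.
\begin{enumerate}[(i)]
\item If $\varphi$ is a rational function, it is CLS-hard to compute an $\eps$-critical point of an explicit instance, with $\eps$ given in binary.
\item Consider instances with $X=[0,1]^2$ on which $p$ has a Lipschitz gradient. For some $c>0$ and all small $\eps$, any deterministic algorithm that accesses $p$ only through values and gradients needs at least $c\,\eps^{-1/2}$ of them, in the worst case, to find an $\eps$-critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity, we may take $y_0$ rational. Let $H:=\nabla^2\varphi(y_0)$, and fix a rational $E\in\R^{d\times2}$ with $E^\top HE\preceq-I$.

(i) Let $q$ and a tolerance $\eps'$ be given as in Lemma~\ref{lem:cls}. Diagonalization by rational congruence writes $\nabla^2q=\sum_ic_iv_iv_i^\top$, with at most two negative $c_i$, in polynomial time. Use the corresponding vectors $(1+|c_i|)v_i^\top$ as the rows of $W\in\R^{2\times n}$, adding zero rows if needed. Then $\nabla^2q+W^\top W\succeq0$. For $t>0$ and $X=[0,1]^n$, define
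\[
\cA x:=y_0+tEWx,\qquad
p(x):=t^2q(x)-t\langle\nabla\varphi(y_0),EWx\rangle-\frac{t^2}2(EWx)^\top H(EWx)+\delta_X(x).
\]
The Hessian of the quadratic part of $p$ dominates $t^2(\nabla^2q+W^\top W)$, so $p$ is convex. By Taylor's formula, as long as $\cA X\subseteq\Omega$,
\[
\Phi=\varphi(y_0)+t^2q+\mathcal R+\delta_X,\qquad\|\nabla\mathcal R\|\le c_0t^3n\|W\|^3\ \text{ on }X,
\]
where $c_0$ depends only on $\varphi$, $\Omega$ and $E$.

Choose $t$ so that $\cA X\subseteq\Omega$ and $c_0tn\|W\|^3\le\eps'/2$. Then choose $\eps\le1$ with $(L+2)\|A\|\eps\le t^2\eps'/2$. Both numbers can have polynomial bit length. From an $\eps$-critical point $b$, compute the point $b'$ of Lemma~\ref{lem:res}(ii) by convex quadratic programming \cite{KTK}. By that lemma, $b'$ is an $\eps'$-KKT point of $q$.

(ii) Fix $t>0$ so small that $\cA x:=y_0+tEx$ maps $X=[0,1]^2$ into $\Omega$ and $\nabla^2(\varphi\circ\cA)\preceq-\mu I$ on $X$, where $\mu:=t^2/2$. If $q$ has a $1$-Lipschitz gradient, then $p:=\mu q-\varphi\circ\cA+\delta_X$ is convex, and $\Phi=\mu q$ on $X$. One evaluation of $p$ costs one evaluation of $q$.

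If $b$ is $\eps$-critical, the descent lemma for $p$ gives
\[
-\mu\langle\nabla q(b),x-b\rangle\le c_1\|x-b\|^2+\eps^2\qquad\text{for all }x\in X,
\]
with $c_1$ independent of $q$. Let $\beta:=\mu/(c_1+1)$, and let $x$ be the projection of $b-\beta\nabla q(b)$ onto $X$. The left side is then at least $(c_1+1)\|x-b\|^2$, so $\|x-b\|\le\eps$. Hence $x$ is a $(1+1/\beta)\eps$-KKT point of $q$, and Lemma~\ref{lem:vav} applies.
\end{proof}

On the two-variable instances of (ii), a cutting-plane method solves \eqref{eq:sub} with logarithmically many evaluations of $p$. In this sense, the exponent $1/2$ in Theorem~\ref{thm:main} for $k=2$ cannot be lowered for any $\varphi$ whose index reaches two in the interior of $\Omega$.

\section{The dichotomy for fractional programs}\label{sec:frac}

We return to \eqref{eq:FP}. Fix an open set $O\subseteq\R^d$ and an open interval $T$ that will contain the values of the numerator.

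\begin{assumption}\label{ass:fp}
The function $f$ is $C^2$, the maps $F$ and $g$ are $C^2$ on $O$, and $g>0$ and $\nabla g\ne0$ on $O$. The matrix $M$ has full column rank, and $F(O)\subseteq\Image(M)$.
\end{assumption}

Let $M^\dagger:=(M^\top M)^{-1}M^\top$ and $f_0(y):=f(M^\dagger F(y))$. Let $\Omega\subset O$ be compact and convex, and let $[t_-,t_+]\subset T$. An \emph{instance on $\Omega\times[t_-,t_+]$} consists of a nonempty compact convex set $\cS$, finite convex functions $p$ and $h$, and an affine map $\cA$, with $\cA\cS\subseteq\Omega$ and $h(\cS)\subseteq[t_-,t_+]$. It is \emph{explicit} if $\cS$ is a polytope, $p$ is quadratic, $h$ is a sum of pointwise maxima of affine functions, and all data are rational.

\begin{definition}
A triple $(b,u,w)$ with $b\in\cS$ is an \emph{$\eps$-lifted critical point} of \eqref{eq:FP} if, with $y:=\cA b$, one has $F(y)=Mu$, $\nabla f(u)=M^\top w$ and
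\begin{equation}\label{eq:lift}
-A^\top\Bigl(\nabla F(y)^\top w-\frac{h(b)}{g(y)^2}\nabla g(y)\Bigr)\in\partial_\eps\Bigl(p+\frac{h}{g(y)}+\delta_\cS\Bigr)(b),
\end{equation}
where $\partial_\eps$ is the $\eps$-subdifferential of convex analysis.
\end{definition}

For $\eps=0$, $p=0$ and $\cA$ the identity, this is the notion used in \cite{LCDSJ}. Since $F=MM^\dagger F$ on $O$, the two equations force $u=M^\dagger F(y)$ and $\nabla F(y)^\top w=\nabla f_0(y)$. They are satisfied by this $u$ and $w=(M^\dagger)^\top\nabla f(u)$. So only $b$ has to be found.

\begin{theorem}\label{thm:dich}
Suppose that Assumption~\ref{ass:fp} holds, and consider the condition
\begin{equation}\label{eq:C}
v^\top\Bigl(\nabla^2f_0(y)-\frac{t}{g(y)^2}\nabla^2g(y)\Bigr)v\ge0\qquad\text{for all }y\in O,\ t\in T,\ v\perp\nabla g(y).
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:C} holds, then on every fixed set $\Omega\times[t_-,t_+]$ an $\eps$-lifted critical point is obtained by solving $O(\log^4(1/\eps))$ convex problems, uniformly over all instances. If moreover $f,F,g,M$ are rational, it is computed in deterministic polynomial time for explicit instances.
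\item If \eqref{eq:C} fails and $f,F,g,M$ are rational, then on some box $\Omega\times[t_-,t_+]\subset O\times T$ it is CLS-hard to compute an $\eps$-lifted critical point of an explicit instance, with $\eps$ given in binary. This holds even if $h$ is affine and $\cS=[0,1]^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi(y,t):=f_0(y)+t/g(y)$ on $O\times T$, and let $H_t$ be the matrix in \eqref{eq:C}. The Hessian form of $\varphi$ in a direction $(v,s)$ is
\[
v^\top H_tv+\frac{2t}{g^3}\langle\nabla g,v\rangle^2-\frac{2s}{g^2}\langle\nabla g,v\rangle .
\]
Write $v=v'+\beta e$, where $v'\perp\nabla g$ and $e:=\nabla g/\|\nabla g\|^2$. The form becomes $v'^\top H_tv'+\beta s'$, with
\[
s':=2e^\top H_tv'+\beta\Bigl(e^\top H_te+\frac{2t}{g^3}\Bigr)-\frac{2s}{g^2}.
\]
The variables $(v',\beta,s')$ are linear coordinates on $\R^{d+1}$. Hence the index of $\varphi$ is one plus the index of $H_t$ on $\nabla g^\perp$.

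(i) Under \eqref{eq:C}, the index is exactly one everywhere, so Assumption~\ref{ass:k} holds with $k=1$. Apply Theorem~\ref{thm:main} to the convex term $p(x)+\delta_X(x,t)$ and the map $(x,t)\mapsto(\cA x,t)$, where
\[
X:=\{(x,t):x\in\cS,\ h(x)\le t\le t_+\}.
\]
For an explicit instance, $X$ is the projection of a polytope of polynomial size, and we work on that polytope.

Let $(b,t)$ be an $\eps'$-critical point and $y:=\cA b$. Lemma~\ref{lem:res}(i), applied at the points $(x,h(x))$, gives
\[
p(b)-p(x)+\frac{t-h(x)}{g(y)}-\Bigl\langle\nabla f_0(y)-\frac{t}{g(y)^2}\nabla g(y),A(x-b)\Bigr\rangle\le c\eps'\qquad\text{for all }x\in\cS,
\]
with $c$ independent of the instance. Taking $x=b$ shows that $0\le t-h(b)\le cg(y)\eps'$. Since $\|A(x-b)\|\le\diam\Omega$, replacing $t$ by $h(b)$ changes the left side by $O(\eps')$. This is \eqref{eq:lift}, once $\eps'$ is a small enough constant multiple of $\eps$.

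(ii) If \eqref{eq:C} fails, then $\lambda_2<0$ at some point $(y_0,t_0)$. Take a box in $O\times T$ with this point in its interior. In the instances of Theorem~\ref{thm:lower}(i), let $\cA$ be the first $d$ components of the affine map, and let $h$ be the last one. This gives explicit instances of \eqref{eq:FP} with $\cS=[0,1]^n$. For affine $h$, condition \eqref{eq:lift} says that $\Gamma_b\le\eps$ on $\cS$. Hence an $\eps^2$-lifted critical point yields an $\eps$-critical point, and the claim follows.
\end{proof}

\begin{remark}
If $f_0$ is affine and $T\subseteq(0,\infty)$, then \eqref{eq:C} is the second-order condition for quasiconcavity of $g$. A convex denominator with curved level sets thus falls under (i) only if the coupling term compensates for that curvature. For example, when $g(y)=\|y\|$ and $0\notin O$, the condition reads $v^\top\nabla^2f_0(y)v\ge t\|v\|^2/\|y\|^3$ for $v\perp y$. It places no restriction on the radial curvature of $f_0$.
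\end{remark}

\section{Conclusions}\label{sec:concl}

For a convex function plus a fixed smooth function of finitely many affine forms, Assumption~\ref{ass:k} gives a bound on the cost of a critical point whose exponent depends only on $k$. One concave direction costs polylogarithmically many convex problems, even if it rotates and the other directions are flat. Two concave directions at one point already force a power of $1/\eps$ in the deterministic oracle model. For low-rank fractional programs with rational data that satisfy Assumption~\ref{ass:fp}, condition \eqref{eq:C} separates the polynomial cases from the CLS-hard ones.

We have not settled \eqref{eq:P} when $\lambda_2\ge0$ everywhere but $\lambda_1=\lambda_2=0$ at some points. For \eqref{eq:FP}, such points can occur only where $\nabla g=0$. The nonsmooth denominators allowed in \cite{LCDSJ} are also outside our results, and we do not know whether the exponent $(k-1)/2$ is optimal for $k\ge3$. Finally, the number of local models may grow exponentially with $d$, so we make no claim about practical speed when $d$ is large.

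\end{document}
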